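\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LC}{\mathsf{L}_\lambda}
\newcommand{\TC}{\mathsf{T}_\lambda}
\newcommand{\RR}{\mathsf{R}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
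\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The cost and stability of exploration with logarithmic Choquet regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how stable a randomized policy can be when its cost of exploration is capped. The setting is continuous-time reinforcement learning (RL) with an arbitrary compact action set in $\R^d$ and a Hamiltonian that need not be concave. We extend the logarithmic Choquet regularizer of Guo, Han and Wang to this setting and show that it chooses its own temperature, so that the cost per unit time never exceeds the exploration weight $\lambda$. We then find the least sensitivity to errors in the Hamiltonian that any rule with this cost can have. Near every Hamiltonian it is of order $\omega^2/\lambda$, where $\omega$ is the Gaussian width of the set of nearly optimal actions, and all constants are universal. The logarithmic regularizer is optimal at every Hamiltonian when neighborhoods are weighted by their radii. A truncated form of Choquet exploration is optimal on all neighborhoods at once, and it never plays an action that loses more than $\lambda$. In contrast, differential entropy either exceeds the budget or has infinite sensitivity near every Hamiltonian, however its temperature is tuned.
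\end{abstract}

\section{INTRODUCTION}

A reinforcement learning (RL) agent usually draws its action from a distribution rather than taking the action that currently looks best. This has a cost, since some of the sampled actions are inferior. One thing it buys is stability. The best action can jump when the estimated Hamiltonian changes slightly, whereas a distribution over good actions can move gradually. Stability matters especially in portfolio selection. Optimal portfolios react strongly to their inputs \citep{BG91}, and a price-taking investor gains no information by randomizing \citep{HJZ24}.

The distribution is normally produced by a regularizer. \citet{WZZ20} formulated continuous-time RL with differential entropy, and \citet{WZ20} solved the resulting exploratory mean--variance (EMV) problem. \citet{HWZ23} proposed Choquet regularizers as an alternative and asked how the best one should be chosen. \citet{GHW23} applied them to the EMV problem and introduced their logarithmic form. They found that, with exploration weight $\lambda$ and horizon $T$, the logarithmic form costs $\lambda T/2$ in every market, while the cost of the original form depends on unknown parameters. Their simulations showed no clear advantage over entropy. They ended with two questions: how to control the cost through an endogenous temperature, and how to treat multi-dimensional actions. Behind these lies a broader one. Among all ways of spending a given exploration budget, which is best?

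We study this question with stability as the criterion. \citet{RZ21} proved that regularization makes feedback controls on a finite action set Lipschitz in the model parameters. For $N$ actions and cost $\lambda$, \citet{EMMZ20} showed that the best Lipschitz constant from $\ell_\infty$ to $\ell_1$ is of order $(\log N)/\lambda$, and that a rule supported on $\lambda$-optimal actions attains it. For continuous actions, \citet{AGH19} and \citet{SN20} discovered that a random linear perturbation stabilizes the optimizer of a non-convex function. \citet[Theorem 14.2]{H19} bounds the regret of a Gaussian perturbation through the Gaussian width of the action set. These quantitative results concern the worst case over the whole action set. They do not say what is possible near the Hamiltonian of a given problem, or whether one rule can be best for all problems.

This paper answers both questions. We measure a change of policy by the Wasserstein distance $W_1$, which for portfolios is the least expected size of the trade needed to switch. We measure an error in the Hamiltonian by its Lipschitz constant in the action. Let $S(\RR;f,r)$ be the resulting Lipschitz constant of a rule $\RR$ on the Hamiltonians within distance $r$ of $f$, and let $\omega_f(r)$ be the Gaussian width of the $r$-optimal actions of $f$. Our main result, Theorem \ref{thm:main}, gives a single rule $\TC$, which plays only $\lambda$-optimal actions, such that
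\begin{equation}\label{eq:intro}
c\,S(\TC;f,r)\le \frac{\omega_f(r+\lambda)^2}{\lambda}\le C\,S(\RR;f,r+C\lambda)
\end{equation}
for every action set, every $f$ and $r$, and every rule $\RR$ with expected cost at most $\lambda$. The constants are universal. The competitor $\RR$ need not come from a regularizer, and it may be designed with knowledge of $f$ and $r$. The lower bound extends to schemes that see an entire control problem and move their budget between states.

The rule $\TC$ is a truncated mixture of Choquet policies. The logarithmic Choquet regularizer itself does almost as well. In any dimension it amounts to Choquet regularization with an endogenous temperature, its cost rate is at most $\lambda$, and it minimizes $\sup_{r\ge\lambda}S(\,\cdot\,;f,r)/r$ up to a universal factor for all $f$ simultaneously. Entropy behaves quite differently. It yields the same policy in the one-asset EMV problem, but under the same budget it has infinite sensitivity near that very problem. On long-only portfolios of $d$ assets, entropy at a fixed temperature has sensitivity at least of order $d/\lambda$ for small $\lambda$, against at most $2(\log d)/\lambda$ for the logarithmic Choquet regularizer. To our knowledge, \eqref{eq:intro} is the first instance-wise characterization of the trade-off between cost and stability.

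Section \ref{sec:2} defines the regularizer, the cost and the sensitivity. Section \ref{sec:3} analyzes the logarithmic regularizer, and Section \ref{sec:4} constructs the truncated rule. The lower bounds and the main theorem are proved in Section \ref{sec:5}. Section \ref{sec:6} treats entropy, and Section \ref{sec:7} lists what remains open.

\section{FORMULATION OF PROBLEM}\label{sec:2}

\subsection{Choquet regularizers in several dimensions}

The action set $A\subset\R^d$ is compact and has at least two points. We write $\M(A)$ for the Borel probability measures on $A$, $C(A)$ for the continuous functions, and $\ip{k}{\Pi}=\int k\dd\Pi$. For $k\in C(A)$, let $\|k\|$ be its supremum norm, $\osc(k)=\max k-\min k$, and $\Lip(k)$ its Euclidean Lipschitz constant. The distance $W_1(\Pi,\Pi')$ is the infimum of $\E|X-X'|$ over $X\sim\Pi$ and $X'\sim\Pi'$, so that $\ip{k}{\Pi-\Pi'}\le\Lip(k)W_1(\Pi,\Pi')$. The letters $c$ and $C$ denote positive universal constants whose values may vary.

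Throughout, $\xi$ is a standard Gaussian vector in $\R^d$. The Gaussian width of a nonempty compact set $B$ is $\omega(B)=\E\max_{a\in B}\xi\cdot a$. Considering two-point subsets gives
\begin{equation}\label{eq:diam}
\diam(B)\le\sqrt{2\pi}\,\omega(B).
\end{equation}
We use Gaussian concentration, the Sudakov--Fernique inequality and L\'evy's maximal inequality in their standard forms; see \citet{LT91}.

Let $d=1$, and let $h$ be continuous and concave with $h(0)=h(1)=0$. The Choquet regularizer of \citet{HWZ23} is
\[
\Phi_h(\Pi)=\int_\R h\big(\Pi([x,\infty))\big)\dd x=\int_0^1Q_\Pi(p)\,h'(1-p)\dd p,
\]
where $Q_\Pi$ is the quantile function. This is the largest value of $\E[\eta X]$ when $X\sim\Pi$ and $\eta$ has quantile function $h'(1-p)$. The latter description makes sense in every dimension, where it is the maximal correlation functional of \citet{R06} and \citet{EGH12}. We use its Gaussian case,
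\begin{equation}\label{eq:Phi}
\Phi(\Pi)=\max\big\{\E[\xi\cdot X]:\ X\sim\Pi\big\},\qquad \Pi\in\M(A).
\end{equation}
The maximum runs over all couplings and is attained by compactness. For $d=1$ this is the regularizer in Example 3.4(ii) of \citet{GHW23}.

The independent coupling shows that $\Phi\ge0$, and mixing couplings shows that $\Phi$ is concave. Clearly $\Phi(\Pi)\le\omega(B)$ if $\Pi$ is supported on $B$; in particular, $\Phi$ vanishes at Dirac measures. Gluing couplings shows that $\Phi$ is $\sqrt d$-Lipschitz for the quadratic Wasserstein distance, so it is weakly continuous on $\M(A)$.

For $f\in C(A)$, the function $y\mapsto\max_{a\in A}\{f(a)+y\cdot a\}$ is convex. It is differentiable almost everywhere, and there the maximizer is unique and equals the gradient. Denote the maximizer by $a_f(y)$ and the law of $a_f(\xi)$ by $\Pi_f$. The next lemma is the familiar duality between perturbation and regularization; see e.g.\ \citet{ALST14}.

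\begin{lemma}\label{lem:dual}
For $f\in C(A)$, the unique maximizer of $\ip{f}{\Pi}+\Phi(\Pi)$ is $\Pi_f$, and $\Phi(\Pi_f)=\E[\xi\cdot a_f(\xi)]$. The map $f\mapsto\Pi_f$ is continuous from the uniform to the weak topology.
\end{lemma}

\begin{proof}
Every coupling satisfies $\E[f(X)+\xi\cdot X]\le\E\max_a\{f(a)+\xi\cdot a\}$, with equality exactly when $X=a_f(\xi)$ a.s. This gives the first two claims. The last follows because $\Pi_f$ is the unique maximizer of a jointly continuous objective on a compact set.
\end{proof}

Thus the Choquet policy at temperature $\tau>0$, which maximizes $\ip{f}{\Pi}+\tau\Phi(\Pi)$, is $\Pi_{f/\tau}$.

\subsection{Cost and sensitivity of exploration}\label{sec:2.2}

Consider a state process in $\R^n$ with drift $b(t,x,a)$, volatility $\sigma(t,x,a)$, running reward $q(t,x,a)$ and terminal reward $U(x)$, all continuous. Under a Borel feedback policy $\Pi(t,x)\in\M(A)$, the exploratory dynamics of \citet{WZZ20} and the reward are
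\begin{align*}
\mathrm{d}X_t&=\ip{b(t,X_t,\cdot)}{\Pi_t}\dd t+\ip{\sigma\sigma^\top(t,X_t,\cdot)}{\Pi_t}^{1/2}\dd W_t,\qquad X_0=x_0,\\
J(\Pi)&=\E\Big[\int_0^T\ip{q(t,X_t,\cdot)}{\Pi_t}\dd t+U(X_T)\Big],
\end{align*}
where $\Pi_t=\Pi(t,X_t)$. Suppose that the value function $V$ of the unregularized problem is a $C^{1,2}$ solution of the Hamilton--Jacobi--Bellman (HJB) equation
\[
V_t+\max_{A}H(t,x)=0,\qquad V(T,\cdot)=U.
\]
Here the Hamiltonian $H(t,x)\in C(A)$ is the function $q+b\cdot V_x+\frac12\tr(\sigma\sigma^\top V_{xx})$ of the action. We call $\Pi$ admissible if the dynamics have a weak solution, the rewards are integrable, and the stochastic integral in It\^o's formula for $V(t,X_t)$ is a martingale.

For $f\in C(A)$, let $\Delta_f=\max f-f$ be its gap function. It\^o's formula expresses the cost of exploration of an admissible policy as
\begin{equation}\label{eq:cost}
V(0,x_0)-J(\Pi)=\E\int_0^T\ip{\Delta_{H(t,X_t)}}{\Pi_t}\dd t.
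\end{equation}

An \emph{exploration rule} is any map $\RR:C(A)\to\M(A)$. It generates the feedback $\Pi(t,x)=\RR(H(t,x))$. Its \emph{cost} at $f$ is $\ip{\Delta_f}{\RR(f)}$, and it has \emph{budget} $\lambda>0$ if this cost is at most $\lambda$ for every $f$. By \eqref{eq:cost}, such a rule loses at most $\lambda T$ in every problem in which its feedback is admissible. The converse follows by taking $b=\sigma=U=0$ and $q=f$. A budget is therefore the same thing as a model-free guarantee on the cost.

For $f\in C(A)$ and $r\ge0$, put
\begin{gather*}
A_f(r)=\{a\in A:\Delta_f(a)\le r\},\qquad \omega_f(r)=\omega(A_f(r)),\\
\U_f(r)=\{g\in C(A):\osc(g-f)\le r\}.
\end{gather*}
The neighborhood $\U_f(r)$ is convex. We will often use the elementary bound
\begin{equation}\label{eq:gap}
\|\Delta_g-\Delta_f\|\le\osc(g-f).
\end{equation}
The \emph{sensitivity} $S(\RR;f,r)\in[0,\infty]$ is the infimum of all $S\ge 0$ such that
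\[
W_1(\RR(g),\RR(g'))\le S\Lip(g-g')
\]
for all $g,g'\in\U_f(r)$ whose difference is Lipschitz. We write $S(\RR)$ when $g$ and $g'$ range over all of $C(A)$. The problem is to make the sensitivity as small as the budget allows.

\section{SOLVING THE LOGARITHMIC CHOQUET PROBLEM}\label{sec:3}

This section studies the problem
\begin{equation}\label{eq:log}
\max_{\Pi\in\M(A)}\ \ip{f}{\Pi}+\lambda\log\Phi(\Pi).
\end{equation}
We need two estimates. The first says that the value of the regularizer controls the speed at which a Choquet policy moves.

\begin{lemma}\label{lem:key}
Let $f,g\in C(A)$ and $f_t=f+t(g-f)$. Then
\begin{equation}\label{eq:key}
\big(\E|a_g(\xi)-a_f(\xi)|\big)^2\le\ip{g-f}{\Pi_g-\Pi_f}\int_0^1\Phi(\Pi_{f_t})\dd t.
\end{equation}
In particular, for every $\tau>0$,
\begin{equation}\label{eq:global}
\E|a_{g/\tau}(\xi)-a_{f/\tau}(\xi)|\le\Lip(g-f)\,\omega(A)/\tau.
\end{equation}
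\end{lemma}

\begin{proof}
Put $k=g-f$. Fix $m\in\M(A)$ with full support and $\beta>0$. Let $p_{t,y}$ be the probability measure proportional to $e^{\beta(f_t(a)+y\cdot a)}m(\mathrm da)$, and let $\bar a(t,y)$ be its mean. With moments taken under $p_{t,y}$,
\[
\partial_t\bar a=\beta\Cov(a,k),\qquad \partial_t\ip{k}{p_{t,y}}=\beta\Var(k),\qquad \operatorname{div}_y\bar a=\beta\tr\Cov(a).
\]
Hence $|\partial_t\bar a|^2\le\partial_t\ip{k}{p_{t,y}}\cdot\operatorname{div}_y\bar a$. Take square roots, set $y=\xi$, and integrate in $t$ and $\xi$. The Cauchy--Schwarz inequality and Gaussian integration by parts give
\[
\big(\E|\bar a(1,\xi)-\bar a(0,\xi)|\big)^2\le\E\ip{k}{p_{1,\xi}-p_{0,\xi}}\int_0^1\E[\xi\cdot\bar a(t,\xi)]\dd t.
\]
As $\beta\to\infty$, the measure $p_{t,y}$ converges weakly to the Dirac measure at $a_{f_t}(y)$ whenever this maximizer is unique. Dominated convergence and Lemma \ref{lem:dual} yield \eqref{eq:key}. For \eqref{eq:global}, use $\Phi\le\omega(A)$ and $\ip{k}{\Pi_g-\Pi_f}\le\Lip(k)\,\E|a_g(\xi)-a_f(\xi)|$, and then rescale.
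\end{proof}

We claim no novelty for \eqref{eq:global}, which is the kind of estimate behind the regret bounds of \citet{SN20} and \citet{H19}. The integration by parts goes back at least to \citet{ALST14}, and inequalities akin to \eqref{eq:key} are central to the stability theory of optimal transport \citep{DM23,F26}. What matters below is that \eqref{eq:key} contains $\Phi$ rather than $\omega(A)$.

The second estimate bounds $\Phi$ for a policy of small cost, by the peeling argument of empirical process theory \citep{K06}. For $r>0$, define
\[
\overline\omega_f(r)^2=\sup_{s\ge r}\frac rs\,\omega_f(s)^2.
\]

\begin{lemma}\label{lem:peel}
If $\ip{\Delta_f}{\Pi}\le r$, then $\Phi(\Pi)\le C\,\overline\omega_f(r)$.
\end{lemma}

\begin{proof}
Let $a^*$ maximize $f$. For $j\ge0$, let $Z_j\ge0$ be the maximum of $\xi\cdot(a-a^*)$ over $a\in A_f(4^jr)$. Then $\E Z_j=\omega_f(4^jr)\le2^j\overline\omega_f(r)$. By \eqref{eq:diam}, $Z_j$ is a Lipschitz function of $\xi$ with constant at most $\sqrt{2\pi}\,\E Z_j$. Gaussian concentration therefore gives $(\E Z_j^4)^{1/4}\le C\,\E Z_j$.

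Take an optimal coupling in \eqref{eq:Phi}. Let $E_j$ be the event that $j$ is the least nonnegative integer with $X\in A_f(4^jr)$. Markov's inequality gives $\mathbb P(E_j)\le4^{1-j}$. By H\"older's inequality,
\[
\Phi(\Pi)=\E[\xi\cdot(X-a^*)]\le\sum_{j\ge0}\E[Z_j\mathbf 1_{E_j}]\le C\,\overline\omega_f(r)\sum_{j\ge0}2^j\,4^{3(1-j)/4},
\]
and the series converges.
\end{proof}

\begin{theorem}\label{thm:log}
For every $f\in C(A)$, problem \eqref{eq:log} has a unique solution $\LC(f)$, which depends continuously on $f$. It has the following properties.
\begin{enumerate}
\item[(i)] $\LC(f)=\Pi_{f/\tau(f)}$, with the endogenous temperature $\tau(f)=\lambda/\Phi(\LC(f))$.
\item[(ii)] The rule $\LC$ has budget $\lambda$.
\item[(iii)] We have $S(\LC)\le\omega(A)^2/\lambda$ and, for all $r\ge0$,
\[
S(\LC;f,r)\le\frac1\lambda\sup_{g\in\U_f(r)}\Phi(\LC(g))^2\le\frac{C\,\overline\omega_f(r+\lambda)^2}{\lambda}.
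\]
\end{enumerate}
\end{theorem}

\begin{proof}
The objective is upper semicontinuous on the compact set $\M(A)$. It is finite somewhere, since $\Phi(\Pi_0)=\omega(A)>0$ for the zero function. So there is a maximizer $\widehat\Pi$, and $\Phi(\widehat\Pi)>0$. Put $\tau=\lambda/\Phi(\widehat\Pi)$. Comparing $\widehat\Pi$ with $(1-\varepsilon)\widehat\Pi+\varepsilon\Pi$ and using the concavity of $\Phi$, we get
\[
\varepsilon\ip{f}{\Pi-\widehat\Pi}+\lambda\log\Big(1+\varepsilon\,\frac{\Phi(\Pi)-\Phi(\widehat\Pi)}{\Phi(\widehat\Pi)}\Big)\le0 .
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
\begin{equation}\label{eq:foc}
\ip{f}{\Pi}+\tau\Phi(\Pi)\le\ip{f}{\widehat\Pi}+\tau\Phi(\widehat\Pi)\qquad\text{for all }\Pi\in\M(A).
\end{equation}
By Lemma \ref{lem:dual}, $\widehat\Pi=\Pi_{f/\tau}$. Since the logarithm is strictly concave, all maximizers have the same value of $\Phi$. They therefore have the same $\tau$ and coincide. Uniqueness and compactness imply that $\LC(f)$ and $\tau(f)$ are continuous in $f$. This proves (i). Taking for $\Pi$ in \eqref{eq:foc} the Dirac measure at a maximizer of $f$ gives $\ip{\Delta_f}{\widehat\Pi}\le\tau\Phi(\widehat\Pi)=\lambda$, which is (ii).

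The difficulty in (iii) is that the temperature changes with the Hamiltonian. Let $g'-g$ be Lipschitz, put $\Pi=\LC(g)$ and $\Pi'=\LC(g')$, and let $\tau,\tau'$ be their temperatures. Define
\begin{align*}
D&=\E|a_{g'/\tau'}(\xi)-a_{g/\tau}(\xi)|,\\
P&=\ip{g/\tau}{\Pi-\Pi'}+\Phi(\Pi)-\Phi(\Pi'),\\
P'&=\ip{g'/\tau'}{\Pi'-\Pi}+\Phi(\Pi')-\Phi(\Pi).
\end{align*}
By \eqref{eq:foc}, $P$ and $P'$ are nonnegative. Lemma \ref{lem:key} gives $D^2\le I\,(P+P')$, where $I$ is the average of $\Phi(\Pi_k)$ over $k$ in the segment from $g/\tau$ to $g'/\tau'$. On the other hand,
\[
\tau P+\tau'P'=\ip{g'-g}{\Pi'-\Pi}+(\tau-\tau')\big(\Phi(\Pi)-\Phi(\Pi')\big)\le\Lip(g'-g)\,D,
\]
because $\tau\Phi(\Pi)=\tau'\Phi(\Pi')=\lambda$ makes the second term nonpositive. It follows that
\[
W_1(\Pi,\Pi')\le D\le\frac{I}{\min\{\tau,\tau'\}}\Lip(g'-g).
\]
As $g'\to g$ uniformly, the fraction tends to $\Phi(\Pi)/\tau=\Phi(\Pi)^2/\lambda$.

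Now take $g_0,g_1\in\U_f(r)$ with Lipschitz difference, and let $g_t$ be the segment joining them. We have shown that, for every $t\in[0,1]$,
\[
\limsup_{t'\to t}\frac{W_1(\LC(g_{t'}),\LC(g_t))}{|t'-t|}\le\frac{\Phi(\LC(g_t))^2}{\lambda}\Lip(g_1-g_0).
\]
A curve whose pointwise Lipschitz constants have a common bound is Lipschitz with that bound. This proves the first displayed inequality in (iii), and also $S(\LC)\le\omega(A)^2/\lambda$. Finally, for $g\in\U_f(r)$, part (ii) and \eqref{eq:gap} give $\ip{\Delta_f}{\LC(g)}\le r+\lambda$. Lemma \ref{lem:peel} completes the proof.
\end{proof}

Part (i) describes how the logarithm controls the cost. It lowers the temperature when the good actions are widely spread and raises it when they are concentrated, keeping the product $\tau\Phi$ equal to $\lambda$. Once $\tau(f)$ is known, an action is sampled by a single maximization of $f(a)+\tau(f)\,\xi\cdot a$. Since $\LC$ is continuous, the feedback $\LC(H(t,x))$ gives continuous coefficients in the state equation. It is therefore admissible whenever $b,\sigma,q,U$ and $V_x$ are bounded.

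\begin{example}\label{ex:mv}
Consider the mean--variance problem with $d$ risky assets, excess return vector $\mu$, covariance matrix $\Sigma>0$ and Lagrange multiplier $w$. Put $\rho^2=\mu^\top\Sigma^{-1}\mu$. With $U(x)=-(x-w)^2$ we have $V(t,x)=-(x-w)^2e^{-\rho^2(T-t)}$. Up to a constant, the Hamiltonian is
\[
-\tfrac12(a-a^*)^\top Q(a-a^*),\qquad Q=2e^{-\rho^2(T-t)}\Sigma,\qquad a^*=-\Sigma^{-1}\mu\,(x-w).
\]
For this function, the argument of Lemma \ref{lem:dual} applies on all of $\R^d$, among laws with finite variance. At temperature $\tau$ the action is $a^*+\tau Q^{-1}\xi$. Hence $\Phi=\tau\tr Q^{-1}$, and the cost rate is $\tau\Phi/2$. By concavity, the condition $\tau\Phi=\lambda$ is sufficient for optimality in \eqref{eq:log}. It gives the policy
\[
\mathrm N\Big(-\Sigma^{-1}\mu\,(x-w),\ \frac\lambda2\,e^{\rho^2(T-t)}\,\frac{\Sigma^{-2}}{\tr\Sigma^{-1}}\Big),
\]
whose total cost is $\lambda T/2$ for any number of assets. For $d=1$ this is the policy in Example 4.3(ii) of \citet{GHW23}. They use the Hamiltonian of the regularized value function, which is the same here because regularization only adds a function of $t$ to $V$.
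\end{example}

\begin{remark}
Replace $\lambda\log\Phi$ in Example \ref{ex:mv} by $\psi(\Phi)$, where $\psi$ is concave and differentiable with $\psi'>0$. The optimal value $v$ of $\Phi$ solves $v=\psi'(v)\tr Q^{-1}$, and the cost rate is $v\psi'(v)/2$. As the market varies, $v$ takes every positive value. So the cost rate is the same in all markets only if $v\psi'(v)$ is constant, that is, only if $\psi$ is a multiple of the logarithm plus a constant.
\end{remark}

\section{A TRUNCATED FORM OF CHOQUET EXPLORATION}\label{sec:4}

Theorem \ref{thm:log} involves $\overline\omega_f$ rather than $\omega_f$ because a Gaussian perturbation occasionally reaches very poor actions. Simply deleting those actions would create jumps whenever an action crosses the threshold. We instead restrict the perturbation so that the threshold is never reached. We also randomize the temperature, which absorbs the dependence of this restriction on $f$.

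For $f\in C(A)$ and $y\in\R^d$, define
\begin{gather*}
\ell_f(a)=\min\big\{1,(2-2\Delta_f(a)/\lambda)_+\big\},\qquad
N_f(y)=\max_{a,a'\in A}\ell_f(a)\ell_f(a')\,y\cdot(a-a'),\\
n_f=\E N_f(\xi),\qquad M_f(y)=N_f(y)+n_f .
\end{gather*}
The weight $\ell_f$ equals $1$ on $A_f(\lambda/2)$ and vanishes outside $A_f(\lambda)$. Hence
\begin{equation}\label{eq:nf}
2\omega_f(\lambda/2)\le n_f\le2\omega_f(\lambda).
\end{equation}
If $n_f=0$, then $A_f(\lambda/2)$ is a single point, and $\TC(f)$ is the Dirac measure there. Otherwise, let $\gamma$ be the law of $\xi$ and set
\[
m_f(\mathrm d\tau,\mathrm dy)=\tau\,\mathbf 1_{\{0<\tau\le\lambda/(4M_f(y))\}}\dd\tau\,\gamma(\mathrm dy).
\]
Write $|m_f|$ for its total mass and $\bar m_f=m_f/|m_f|$. We define $\TC(f)$ as the law of
\begin{equation}\label{eq:trunc}
\operatorname*{arg\,max}_{a\in A_f(\lambda/2)}\{f(a)+\tau\,y\cdot a\},\qquad(\tau,y)\sim\bar m_f.
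\end{equation}
Since $\E M_f(\xi)=2n_f$, Jensen's inequality gives
\begin{equation}\label{eq:mass}
|m_f|=\frac{\lambda^2}{32}\,\E\big[M_f(\xi)^{-2}\big]\ge\frac{\lambda^2}{128\,n_f^2}.
\end{equation}

\begin{theorem}\label{thm:trunc}
For every $f\in C(A)$, the measure $\TC(f)$ is supported on $A_f(\lambda/4)$. Moreover, for all $r\ge0$,
\[
S(\TC;f,r)\le\frac{C\,\omega_f(r+\lambda)^2}{\lambda}.
\]
\end{theorem}

\begin{proof}
The first claim is clear if $n_f=0$. Otherwise, let $a$ be the action in \eqref{eq:trunc} and let $a^*$ maximize $f$. Then
\[
\Delta_f(a)\le\tau\,y\cdot(a-a^*)\le\tau N_f(y)\le\lambda/4 .
\]

Put $B=A_f(r+\lambda)$ and $\omega=\omega(B)$. Take $g,g'\in\U_f(r)$ with $L=\Lip(g-g')<\infty$. By subdividing the segment between them, we may assume that $\osc(g-g')\le\lambda/4$. Let
\[
K=A_g(\lambda/2)\cap A_{g'}(\lambda/2).
\]
By \eqref{eq:gap}, $K$ contains $A_g(\lambda/4)$ and $A_{g'}(\lambda/4)$, while $B$ contains $A_g(\lambda)$ and $A_{g'}(\lambda)$. In particular, $\TC(g)$ and $\TC(g')$ are both supported on $K$. Assume without loss of generality that $n_g\le n_{g'}$. By \eqref{eq:diam} and \eqref{eq:nf},
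\begin{equation}\label{eq:K}
\diam(K)\le Cn_g,\qquad n_g\le2\omega .
\end{equation}
If $n_g=0$, the two policies coincide. So let $n_g>0$.

Let $\alpha(\tau,y)$ and $\alpha'(\tau,y)$ be the maximizers over $K$ of $g(a)+\tau y\cdot a$ and $g'(a)+\tau y\cdot a$. The actions selected in \eqref{eq:trunc} lie in $K$, and $K$ is contained in both sets over which the maxima are taken. Hence $\TC(g)$ is the law of $\alpha$ under $\bar m_g$, and $\TC(g')$ is the law of $\alpha'$ under $\bar m_{g'}$. Writing $\|\cdot\|_1$ for the total variation norm, we obtain
\begin{equation}\label{eq:split}
W_1(\TC(g),\TC(g'))\le\int|\alpha-\alpha'|\dd\bar m_g+\diam(K)\,\|\bar m_g-\bar m_{g'}\|_1 .
\end{equation}

For the first term, note that $M_g\ge n_g$, and apply \eqref{eq:global} on the action set $K$. Together with \eqref{eq:mass} and \eqref{eq:K}, this gives
\[
\int|\alpha-\alpha'|\dd\bar m_g\le\frac{128\,n_g^2}{\lambda^2}\int_0^{\lambda/(4n_g)}\tau\,\frac{L\,\omega(K)}{\tau}\dd\tau\le\frac{64L\omega^2}{\lambda}.
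\]

For the second term, recall that $B$ contains the maximizers of $g$ and $g'$. Applying \eqref{eq:gap} on $B$, we find $|\Delta_g-\Delta_{g'}|\le L\diam(B)$ there. Both weights vanish outside $B$, so
\[
\|\ell_g-\ell_{g'}\|\le\delta:=2L\diam(B)/\lambda.
\]
Consequently $|N_g(y)-N_{g'}(y)|\le2\delta\max_{a,a'\in B}y\cdot(a-a')$, and therefore $\E|M_g(\xi)-M_{g'}(\xi)|\le8\delta\omega$. Since $M_g$ and $M_{g'}$ are both at least $n_g$,
\[
\|m_g-m_{g'}\|_1=\frac{\lambda^2}{32}\,\E\big|M_g(\xi)^{-2}-M_{g'}(\xi)^{-2}\big|\le\frac{\lambda^2\delta\omega}{2n_g^3}.
\]
By \eqref{eq:mass},
\[
\|\bar m_g-\bar m_{g'}\|_1\le\frac{2\|m_g-m_{g'}\|_1}{|m_g|}\le\frac{128\,\delta\omega}{n_g}.
\]
The factor $1/n_g$ cancels against $\diam(K)$ by \eqref{eq:K}. So the second term in \eqref{eq:split} is at most $C\delta\omega$, which is at most $CL\omega^2/\lambda$ by \eqref{eq:diam}.
\end{proof}

\begin{remark}
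The law $\bar m_f$ can be sampled by rejection. Draw $y\sim\gamma$, draw $\tau$ with density proportional to $\tau$ on $(0,\lambda/(4n_f)]$, and accept if $\tau M_f(y)\le\lambda/4$. By \eqref{eq:mass}, the acceptance probability is at least $1/4$ in every dimension.
\end{remark}

\section{OPTIMALITY OF CHOQUET EXPLORATION}\label{sec:5}

\subsection{A lower bound for all exploration rules}

To defeat a rule that is too stable, we flatten the top of the Hamiltonian and add many small independent errors. The rule can follow each error only slightly, while their sum moves the maximizer a long way. Errors that are linear in the action are not enough. For example, $a\mapsto\xi\cdot a$ has the right expected maximum, but its Lipschitz constant is about $\sqrt d$. We build suitable errors from the following form of the majorizing measure theorem.

\begin{lemma}[\citealp{T87}]\label{lem:tal}
There are universal constants $c>0$ and $D\ge1$ with the following property. Every finite $B\subset\R^d$ has a subset $F$, with $\omega(F)\ge c\,\omega(B)$, that carries an ultrametric $\varrho$ such that $|a-a'|\le\varrho(a,a')\le D|a-a'|$ on $F$.
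\end{lemma}

This is stated for the functional $\gamma_2$ as Theorem 1.10 of \citet{MN13}. On subsets of Euclidean space, $\gamma_2$ and $\omega$ agree up to universal factors by the Fernique--Talagrand theorem.

\begin{lemma}\label{lem:noise}
There is a universal $\kappa\in(0,1]$ with the following property. Let $B\subset A$ be compact with $\omega=\omega(B)>0$. Then there is a random element $\zeta$ of $C(A)$, with finitely many values and mean zero, such that $\Lip(\zeta)\le1$ and $\|\zeta\|\le\omega$. Moreover, for some $N$, the normalized sum $G_N=N^{-1/2}\sum_{i=1}^N\zeta_i$ of independent copies satisfies
\[
\E\max_BG_N\ge\kappa\omega,\qquad\E\|G_N\|^2\le9\omega^2 .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:tal} to a finite subset of $B$ of width at least $\omega/2$. We obtain $F\subset B$ and $\varrho$, with $\omega(F)\ge c\,\omega$. Let $r_0$ be the $\varrho$-diameter of $F$, and put $r_j=2^{-j}r_0$ and $e_j=r_j/(4D)$. Choose $J$ so that $r_J$ is smaller than every positive $\varrho$-distance. For $1\le j\le J$, let $\mathcal P_j$ be the partition of $F$ given by the equivalence relation $\varrho\le r_j$. Distinct cells of $\mathcal P_j$ are at Euclidean distance greater than $4e_j$. For $Q\in\mathcal P_j$ and $a\in\R^d$, define
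\[
\varphi_{j,Q}(a)=\min\big\{e_j,\,(2e_j-\dist(a,Q))_+\big\},\qquad
\zeta=\sum_{j=1}^J\sum_{Q\in\mathcal P_j}\varepsilon_{j,Q}\,\varphi_{j,Q},
\]
where the $\varepsilon_{j,Q}$ are independent symmetric signs.

If $\varphi_{j,Q}(a)>0$, then $Q$ contains every point of $F$ nearest to $a$, so $\dist(a,Q)=\dist(a,F)$. The gradient of $\varphi_{j,Q}$ vanishes almost everywhere outside the set $\{e_j<\dist(\cdot,Q)<2e_j\}$. These sets are pairwise disjoint, because $2e_{j+1}=e_j$ and cells of the same level are separated. Hence $|\nabla\zeta|\le1$ almost everywhere on $\R^d$, and $\zeta$ is $1$-Lipschitz.

Let $\hat a\in F$ be a point nearest to $a$, and let $Q_j(\hat a)$ be its cell in $\mathcal P_j$. Then
\begin{equation}\label{eq:path}
\zeta(a)=\sum_{j=1}^J\theta_j(a)\,e_j\,\varepsilon_{j,Q_j(\hat a)},\qquad
\theta_j(a)=\min\Big\{1,\Big(2-\frac{\dist(a,F)}{e_j}\Big)_+\Big\}.
\end{equation}
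In particular, $\|\zeta\|\le\sum_je_j\le\diam(F)/4\le\omega$.

Let $G$ be defined like $\zeta$, with independent standard Gaussian variables $\eta_{j,Q}$ in place of the signs. For distinct $a,a'\in F$,
\[
\E(G(a)-G(a'))^2=2\sum_{j\le J:\ r_j<\varrho(a,a')}e_j^2 .
\]
The first index in this sum has $\varrho(a,a')/2\le r_j<\varrho(a,a')$. So the right side lies between $|a-a'|^2/(32D^2)$ and $|a-a'|^2$. The Sudakov--Fernique inequality gives
\[
\omega(F)/(6D)\le\E\max_FG\le\omega .
\]
Also $\Var(\max_FG)\le\max_{a\in F}\Var G(a)\le\omega^2$ by the Gaussian Poincar\'e inequality. By symmetry, $\E\max_F|G|^2\le4\omega^2$.

It remains to bound $G$ outside $F$. The coefficients $\theta_j(a)\in[0,1]$ in \eqref{eq:path} are nonincreasing in $j$. Summation by parts therefore gives
\[
\|G\|\le\max_{i\le J}\ \max_{a\in F}\Big|\sum_{j\le i}e_j\,\eta_{j,Q_j(a)}\Big| .
\]
The levels $j$ contribute independent symmetric vectors in $\ell_\infty(F)$. L\'evy's inequality then yields $\E\|G\|^2\le2\,\E\max_F|G|^2\le8\omega^2$.

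Finally, the finitely many coefficients of $G_N$ converge in law to those of $G$ and have uniformly bounded fourth moments. Hence $\E\max_FG_N\to\E\max_FG$ and $\E\|G_N\|^2\to\E\|G\|^2$. Any sufficiently large $N$ has the required properties.
\end{proof}

Set $c_0=\kappa^2/320$ and $C_0=160/\kappa^2$. Let $\mathcal K$ be the set of Lipschitz functions $k$ on $A$ with $\|k\|\le C_0\lambda$. The next proof uses the leave-one-out argument of learning theory \citep{BE02}, with a cutoff that keeps all errors in $\mathcal K$.

\begin{proposition}\label{prop:prior}
Let $B\subset A$ be compact with $\omega(B)>0$. There is a finitely supported probability measure $P_B$ on $\mathcal K$ with the following property. Suppose that $f_0\in C(A)$ attains its maximum at every point of $B$, and that a family $(\Pi^k)_{k\in\mathcal K}$ in $\M(A)$ satisfies
\[
W_1(\Pi^k,\Pi^{k'})\le\frac{c_0\,\omega(B)^2}{\lambda}\Lip(k-k'),\qquad k,k'\in\mathcal K.
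\]
Then $P_B\big\{k:\ip{\Delta_{f_0+k}}{\Pi^k}>\lambda\big\}\ge c_0$.
\end{proposition}

\begin{proof}
In the notation of Lemma \ref{lem:noise}, put
\[
\Lambda=C_0\lambda,\qquad s=\frac{4\lambda}{\kappa\omega},\qquad\varepsilon=\frac{s}{\sqrt N},\qquad Y=\varepsilon\sum_{i=1}^N\zeta_i,\qquad\chi(k)=\Big(1-\frac{\|k\|}{\Lambda}\Big)_+ .
\]
Since $\E\|Y\|\le3s\omega<\Lambda$, we have $0<\E\chi(Y)\le1$. Let $P_B$ be the law of $Y$ reweighted by $\chi(Y)/\E\chi(Y)$. It depends on neither $f_0$ nor the family.

Let $\Psi(k)=\chi(k)\Pi^k$, understood as the zero measure if $\chi(k)=0$. For every Lipschitz $k$ and every value of $\zeta$,
\[
\ip{\zeta}{\Psi(k+\varepsilon\zeta)-\Psi(k)}\le\varepsilon\Big(\frac{c_0\omega^2}{\lambda}+\frac{\omega^2}{\Lambda}\Big).
\]
Indeed, $\chi$ changes by at most $\varepsilon\|\zeta\|/\Lambda$, which accounts for the second term. The first term accounts for the change of policy and is needed only when both cutoffs are positive. Now $\zeta_i$ has mean zero and is independent of $Y-\varepsilon\zeta_i$. Therefore
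\begin{equation}\label{eq:loo}
\E\ip{Y}{\Psi(Y)}=\varepsilon\sum_{i=1}^N\E\ip{\zeta_i}{\Psi(Y)-\Psi(Y-\varepsilon\zeta_i)}\le s^2\omega^2\Big(\frac{c_0}{\lambda}+\frac1\Lambda\Big).
\end{equation}
On the other hand, $0\le1-\chi(Y)\le\|Y\|/\Lambda$, so
\begin{equation}\label{eq:max}
\E\big[\chi(Y)\max_BY\big]\ge\E\max_BY-\frac{\E\|Y\|^2}{\Lambda}\ge4\lambda-\frac{9s^2\omega^2}{\Lambda}.
\end{equation}

Let $\delta(k)=\max_Bk-\ip{k}{\Pi^k}$ for $k\in\mathcal K$. Our constants satisfy $10s^2\omega^2/\Lambda=\lambda$ and $c_0s^2\omega^2/\lambda\le\lambda$. Subtracting \eqref{eq:loo} from \eqref{eq:max} gives $\E[\chi(Y)\delta(Y)]\ge2\lambda$, and hence $\int\delta\dd P_B\ge2\lambda$. Since $\delta\le2\Lambda$ on $\mathcal K$, it follows that
\[
P_B\{\delta>\lambda\}\ge\lambda/(2\Lambda)=c_0 .
\]
Finally, $\max(f_0+k)\ge\max f_0+\max_Bk$ and $\ip{f_0}{\Pi^k}\le\max f_0$. Thus $\ip{\Delta_{f_0+k}}{\Pi^k}\ge\delta(k)$, which completes the proof.
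\end{proof}

We can now combine the upper and lower bounds. Put $C_1=1+2C_0$.

\begin{theorem}\label{thm:main}
Let $A\subset\R^d$ be compact with at least two points, and let $\lambda>0$ and $f\in C(A)$.
\begin{enumerate}
\item[(i)] Let $r\ge0$, and let $\RR$ be any rule whose cost is at most $\lambda$ on $\U_f(r+C_1\lambda)$. Then
\[
S(\RR;f,r+C_1\lambda)\ \ge\ \frac{c_0\,\omega_f(r+\lambda)^2}{\lambda}\ \ge\ c\,S(\TC;f,r).
\]
\item[(ii)] Let $\RR$ be any rule with budget $\lambda$. Then $S(\RR)\ge c_0\,\omega(A)^2/\lambda\ge c_0\,S(\LC)$, and
\[
c\,\sup_{r\ge\lambda}\frac{S(\LC;f,r)}{r}\ \le\ \sup_{r\ge\lambda}\frac{\omega_f(r)^2}{\lambda r}\ \le\ C\,\sup_{r\ge\lambda}\frac{S(\RR;f,r)}{r}.
\]
\end{enumerate}
None of the constants depends on $d$, $A$, $f$, $r$ or $\lambda$.
\end{theorem}

\begin{proof}
(i) The second inequality is Theorem \ref{thm:trunc}. For the first, put $B=A_f(r+\lambda)$; we may assume $\omega(B)>0$. The function
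\[
f_0=f-(r+\lambda-\Delta_f)_+=\min\{f,\ \max f-r-\lambda\}
\]
attains its maximum at every point of $B$. For $k\in\mathcal K$ we have $\osc(f_0+k-f)\le r+C_1\lambda$. If the first inequality failed, Proposition \ref{prop:prior} would apply to $\Pi^k=\RR(f_0+k)$. The cost would then exceed $\lambda$ at some point of $\U_f(r+C_1\lambda)$, a contradiction.

(ii) The first claim follows from (i) with $r\ge\osc(f)$ and from Theorem \ref{thm:log}(iii). The same theorem gives, for $r\ge\lambda$,
\[
\frac{S(\LC;f,r)}{r}\le C\,\frac{r+\lambda}{r}\sup_{s\ge r+\lambda}\frac{\omega_f(s)^2}{\lambda s}\le2C\sup_{s\ge\lambda}\frac{\omega_f(s)^2}{\lambda s}.
\]
Conversely, for $s\ge\lambda$, part (i) gives
\[
\frac{\omega_f(s)^2}{\lambda s}\le\frac{S(\RR;f,s+C_1\lambda)}{c_0\,s}\le\frac{1+C_1}{c_0}\cdot\frac{S(\RR;f,s+C_1\lambda)}{s+C_1\lambda}.\qedhere
\]
\end{proof}

The theorem has three consequences, each valid up to a universal factor and an enlargement of the neighborhood by a multiple of $\lambda$. First, the attainable stability depends on the model only through the Gaussian width of its nearly optimal actions. Second, knowing the model approximately in advance does not help, since $\TC$ uses neither the center nor the radius of the neighborhood. Third, requiring every sampled action to be $\lambda$-optimal costs no more stability than requiring this on average.

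\begin{example}
(i) Let $f$ be the mean--variance Hamiltonian of Example \ref{ex:mv}. Its $s$-optimal set in $\R^d$ is an ellipsoid of width $\sqrt{2s}\,\E|Q^{-1/2}\xi|$. Let $r\ge2C_1\lambda$, and suppose that $A$ contains this ellipsoid for $s=r+\lambda$. Then $\overline\omega_f(r+\lambda)=\omega_f(r+\lambda)$. The least sensitivity on $\U_f(r)$ is therefore of order
\[
\frac r\lambda\,e^{\rho^2(T-t)}\tr\Sigma^{-1},
\]
and the logarithmic Choquet regularizer attains this order without truncation.

(ii) Let $A$ consist of the portfolios in the unit ball that hold at most $j$ of the $d$ assets. This set is not convex for $j<d$, and $\omega(A)^2$ is of order $j\log(ed/j)$. The least global sensitivity is of order $j\log(ed/j)/\lambda$.

(iii) Identify $N$ actions with the unit vectors of $\R^N$. Then $W_1$ is a multiple of the $\ell_1$ distance, $\Lip(k)=\osc(k)/\sqrt2$, and $\omega(B)^2$ is of order $\log\#B$. The global statement recovers the order $(\log N)/\lambda$ of \citet{EMMZ20}. Theorem \ref{thm:main}(i) replaces $N$ by the number of nearly optimal actions.
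\end{example}

\subsection{A lower bound for control problems}

An exploration rule sees one Hamiltonian at a time and respects its budget at every state. One might hope to do better with a scheme that sees the whole model and limits only the total cost. We now show that the same obstruction applies.

Fix a problem as in Section \ref{sec:2.2}, write $z=(t,x)$, and let $r\ge0$. Let $\mathcal F$ be the set of bounded Borel functions $k(z,a)$ that are continuous in $a$ and satisfy $\osc k(z,\cdot)\le r+C_1\lambda$ for all $z$. For $k\in\mathcal F$, consider the problem with the same dynamics and terminal reward, and with running reward
\[
q_k=q+k-\max_A(H+k)+\max_AH .
\]
The function $V$ still solves its HJB equation, and \eqref{eq:cost} holds with $H+k$ in place of $H$. A \emph{scheme} assigns an admissible feedback $\Pi^k$ to each $k\in\mathcal F$ in an arbitrary way. Its sensitivity $S(z)$ at $z$ is the infimum of all $S\ge0$ such that
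\[
W_1\big(\Pi^k(z),\Pi^{k'}(z)\big)\le S\,\sup_{z'}\Lip\big(k(z',\cdot)-k'(z',\cdot)\big)
\]
whenever the supremum is finite.

\begin{theorem}\label{thm:dyn}
Consider any scheme and any finite Borel measure $\nu$ on $[0,T]\times\R^n$. Let $E$ be a Borel set on which
\[
S(z)<\frac{c_0\,\omega_{H(z)}(r)^2}{4\lambda}.
\]
Then there is $k\in\mathcal F$ for which the cost rate $\ip{\Delta_{H(z)+k(z,\cdot)}}{\Pi^k(z)}$ exceeds $\lambda$ on a subset of $E$ of $\nu$-measure at least $c_0\,\nu(E)/2$. If $\nu$ is dominated by the expected occupation measure of $(t,X_t)$ under every admissible feedback, the total cost in that problem is at least $c_0\lambda\,\nu(E)/2$.
\end{theorem}

\begin{proof}
List the nonempty finite subsets of a countable dense subset of $A$ as $B_1,B_2,\dots$. For $z\in E$ we have $\omega_{H(z)}(r)>0$, and there is an index $i$ with
\[
B_i\subset\{\Delta_{H(z)}<r+\lambda\},\qquad\omega(B_i)\ge\omega_{H(z)}(r)/2 .
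\]
Let $E_i$ be the set of $z\in E$ for which $i$ is the first such index. These sets partition $E$. They are Borel, because $H$ is jointly continuous and hence $z\mapsto\omega_{H(z)}(r)$ is upper semicontinuous. Choose a finite set $I$ of indices with nonempty $E_i$ such that $\sum_{i\in I}\nu(E_i)\ge\nu(E)/2$.

Draw $k_i\sim P_{B_i}$ independently for $i\in I$. Put
\[
k(z,\cdot)=-(r+\lambda-\Delta_{H(z)})_++k_i\qquad\text{for }z\in E_i,\ i\in I,
\]
and $k=0$ elsewhere. Then $k\in\mathcal F$. Fix $i\in I$ and $z\in E_i$, and condition on all $k_j$ with $j\ne i$. As a function of $k_i\in\mathcal K$, the policy $\Pi^k(z)$ has Lipschitz constant at most $S(z)<c_0\,\omega(B_i)^2/\lambda$. The function $H(z)-(r+\lambda-\Delta_{H(z)})_+$ attains its maximum at every point of $B_i$. By Proposition \ref{prop:prior}, the cost rate at $z$ exceeds $\lambda$ with probability at least $c_0$.

Integrating this bound with respect to $\nu$ shows that one of the finitely many values of $k$ has the stated property. The last claim follows from \eqref{eq:cost}, since cost rates are nonnegative.
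\end{proof}

\begin{remark}
Suppose that $\nu$ satisfies the domination condition, and apply the theorem with $K\lambda$ in place of $\lambda$, both in the statement and in $\mathcal F$. A scheme whose total cost is always at most $\lambda T$ can then have $S(z)<c_0\,\omega_{H(z)}(r)^2/(4K\lambda)$ only on sets of $\nu$-measure at most $2T/(c_0K)$. When the drift is bounded and the volatility is a constant invertible matrix, Gaussian lower bounds on transition densities \citep{A68} provide such a $\nu$ with positive density for $t>0$.
\end{remark}

\section{COMPARISON WITH ENTROPY}\label{sec:6}

Entropy relative to $m\in\M(A)$ at temperature $\tau>0$ produces the Gibbs policy, which is proportional to $e^{f/\tau}m$. Differential entropy corresponds to the normalized Lebesgue measure. We first allow its temperature to be tuned in any way.

\begin{proposition}\label{prop:ent1}
Let $A$ be the closure of its interior. Let $\RR(g)$ have Lebesgue density proportional to $e^{g/\tau(g)}$ on $A$, where $\tau:C(A)\to(0,\infty)$ is arbitrary. For any $f\in C(A)$, if the cost of $\RR$ is at most $\lambda$ on $\U_f(7\lambda)$, then $S(\RR;f,7\lambda)=\infty$.
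\end{proposition}

\begin{proof}
The function $f_0=f-(\lambda-\Delta_f)_+$ is constant and maximal on $O=\{\Delta_f<\lambda\}$. Choose distinct interior points $a_1,a_2$ of $O$. Choose a Lipschitz $k:A\to[-1,1]$ equal to $-1$ near $a_1$ and to $1$ near $a_2$. For $|t|\le\lambda$ and small $\delta>0$, define
\[
g_{t,\delta}(a)=f_0(a)+t\,k(a)+4\lambda\sum_{i=1}^2\big(1-|a-a_i|/\delta\big)_+ .
\]
This function lies in $\U_f(7\lambda)$. Its gap is at least $4\lambda$ outside the two balls of radius $\delta$ around $a_1$ and $a_2$. The cost bound thus forces these balls to carry mass at least $3/4$.

Since $g_{t,\delta}$ varies by at most $6\lambda$ on $O$, the same mass is at most $e^{6\lambda/\tau(g_{t,\delta})}$ times the ratio of the volume of the balls to that of $O$. Hence $\tau(g_{t,\delta})\to0$ as $\delta\to0$, for each fixed $t$. The ratio of the mass of the second ball to that of the first is $e^{2t/\tau(g_{t,\delta})}$.

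Fix $t>0$ and let $\delta\to0$. In the limit, $\RR(g_{t,\delta})$ puts mass at least $3/4$ at $a_2$, and $\RR(g_{-t,\delta})$ puts mass at least $3/4$ at $a_1$. Therefore
\[
\liminf_{\delta\to0}W_1\big(\RR(g_{t,\delta}),\RR(g_{-t,\delta})\big)\ge|a_1-a_2|/2 .
\]
But $\Lip(g_{t,\delta}-g_{-t,\delta})=2t\Lip(k)$, and $t$ can be arbitrarily small.
\end{proof}

This argument uses steep Hamiltonians. At a fixed temperature, a gap remains even if the budget is imposed only on $1$-Lipschitz Hamiltonians and the reference measure is chosen freely.

\begin{proposition}\label{prop:ent2}
Suppose that $\diam(A)\ge16\lambda$ and that $A$ contains $N\ge3$ points at mutual distances at least $4\lambda$. Let $\RR$ be the Gibbs rule for some $m\in\M(A)$ and $\tau>0$. If its cost is at most $\lambda$ at every $1$-Lipschitz function, then
\[
S(\RR)\ge\frac{\diam(A)^2\log(N/2)}{60\,\lambda}.
\]
\end{proposition}

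\begin{proof}
The open balls of radius $2\lambda$ around the $N$ points are disjoint. One of them, centered at $a_0$ say, has $m$-measure at most $1/N$. For $f(a)=(2\lambda-|a-a_0|)_+$, the cost bound gives this ball Gibbs mass at least $1/2$. That mass is also at most $e^{2\lambda/\tau}/N$. Hence $1/\tau\ge\log(N/2)/(2\lambda)$.

Take $a_1,a_2\in A$ with $|a_1-a_2|=D:=\diam(A)$. For $|t|\le D$, let
\[
f_t(a)=\max\{-t-|a-a_1|,\ t-|a-a_2|\}.
\]
This function is $1$-Lipschitz, and its gap at $a$ is at least $\dist(a,\{a_1,a_2\})$. So the two balls of radius $D/4$ around $a_1$ and $a_2$ have total Gibbs mass at least $3/4$. The first ball alone has this much mass at $t=-D$, and the second alone at $t=D$. By continuity, there is a $t$ at which each has mass at least $3/8$.

For this $t$, the $1$-Lipschitz function $k(a)=a\cdot(a_2-a_1)/D$ has variance at least $(3/8)^2(D/2)^2$ under $\RR(f_t)$. Therefore
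\[
S(\RR)\ge\frac{\mathrm d}{\mathrm d\varepsilon}\ip{k}{\RR(f_t+\varepsilon k)}\Big|_{\varepsilon=0}=\frac{\Var(k)}{\tau}\ge\frac{9D^2\log(N/2)}{512\,\lambda}.\qedhere
\]
\end{proof}

For every infinite $A$, the ratio of this bound to $\omega(A)^2/\lambda$ can be made to diverge as $\lambda\to0$ by increasing $N$. The dependence on the dimension can also be very different.

\begin{example}
Let $A$ be the simplex of long-only portfolios of $d\ge3$ assets, and let $\lambda\le1/(4d)$. Choosing each of the first $d-1$ weights from $\{0,1/d\}$ gives $2^{d-1}$ portfolios at mutual distances at least $4\lambda$. Also $\diam(A)^2=2$ and $\omega(A)^2\le2\log d$. Every Gibbs rule $\RR$ as in Proposition \ref{prop:ent2} therefore satisfies
\[
S(\RR)\ge\frac{d-2}{44\,\lambda},\qquad\text{whereas}\qquad S(\LC)\le\frac{2\log d}{\lambda}.
\]
\end{example}

\section{CONCLUSION}\label{sec:7}

The model-free cost that \citet{GHW23} observed in the one-asset EMV problem reflects a general property of the logarithmic Choquet regularizer. Applied to the Hamiltonian of a control problem, in any dimension, it selects a temperature that keeps the cost rate below $\lambda$. It also uses this budget optimally, in the sense of Theorem \ref{thm:main}(ii). The limit for all rules is the squared Gaussian width of the nearly optimal actions divided by $\lambda$. A truncated Choquet rule reaches this limit near every Hamiltonian, and entropy does not.

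Several questions remain. Our constants are universal but far from sharp. The lower bound allows arbitrary Lipschitz errors, as is appropriate for a model-free critic; if the errors are known to be linear or quadratic in the action, smaller sensitivity can be possible. We have applied the regularizer to the Hamiltonian of the unregularized problem. Including future exploration bonuses in the value function gives the same policy in the EMV problem, but we have not analyzed that variant in general. Finally, our rules use exact maximization over $A$, and it would be useful to know how much of their stability survives when the maximization is only approximate.

\end{document}
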